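# Best m-term Haar approximation in BMO and singular values of commutators in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d\ge 2$, let $f\in VMO(\mathbb R^d)$, and let $T$ be a nondegenerate Calderón–Zygmund operator with Hölder continuous kernel. We prove that the error of best $m$-term Haar approximation of $f$ in $BMO$ is comparable to the $m$-th singular value of the commutator $[f,T]$, with constants independent of $f$ and $m$. Up to constants, this is a multivariate counterpart of the Adamyan–Arov–Krein theorem, with Haar polynomials in place of rational functions. Both quantities are also comparable to the $m$-th largest mean oscillation of $f$ over tripled dyadic cubes. The proof constructs near-best Haar polynomials, whereas thresholding can lose a factor of order $m$. We deduce a criterion for $[f,T]$ to belong to an arbitrary operator ideal, and the quasiconformal invariance of all these quantities up to constants.

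## 1 Introduction

All functions in this paper are complex-valued and defined on $\mathbb R^d$, where $d\ge2$ unless we say otherwise. Cubes are half-open and parallel to the axes. We write $\ell(Q)$ for the side length of $Q$, $\kappa Q$ for its concentric dilate, $\chi_E$ for the characteristic function of $E$, and $\langle f\rangle_E$ for the average of $f$ over $E$. Put
$$\operatorname{osc}(f,Q):=\langle |f-\langle f\rangle_Q|\rangle_Q,\qquad \|f\|_{BMO}:=\sup_Q\operatorname{osc}(f,Q).$$
The space $VMO$ is the closure of $C_c^\infty$ in $BMO$, modulo constants. Restricting the supremum to the set $\mathcal D$ of dyadic cubes gives the dyadic space $dBMO$. The dyadic cubes of side length $2^{-j}$ form $\mathcal D_j$.

Each $Q\in\mathcal D$ supports $2^d-1$ orthogonal Haar functions, which have mean zero and take the values $\pm1$ on the children of $Q$. Let $\Sigma_m$ be the set of linear combinations of at most $m$ Haar functions, and let
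$$\sigma_m(f)_X:=\inf_{P\in\Sigma_m}\|f-P\|_X .$$
The greedy approximant $G_mf$ keeps the $m$ terms of the Haar expansion with the largest coefficients.

Oswald [18] showed that on the unit interval the worst ratio of $\|f-G_mf\|_X$ to $\sigma_m(f)_X$ has order $m$ for $X=BMO$, and order $\sqrt{\log m}$ for $X=dBMO$. For $L_1$ and $L_\infty$, where the ratio equals $3m+1$, he asked for better methods of low complexity. His result raises the same question for $BMO$, together with a more basic one: which property of $f$ does $\sigma_m(f)_{BMO}$ measure? For smooth wavelets, the classes of functions with a given power rate of approximation in $BMO$ were described by Ivanov and Petrushev [13]. We look for an answer that is valid for each $f$ and each $m$.

Such an answer is known for univariate rational approximation. For a bounded operator $A$ let
$$s_m(A):=\inf\{\|A-F\|:\ \operatorname{rank}F<m\},\qquad m\ge1 .$$
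These are the approximation numbers of $A$, or its singular values in the Hilbert space case. By the theorem of Adamyan, Arov, and Krein [1], the singular values of a Hankel operator are the errors of best rational approximation of its symbol in a suitable $BMO$ norm.

In $\mathbb R^d$, the role of Hankel operators is played by the commutators
$$[f,T]u:=f\,Tu-T(fu).$$
Here $T$ is a *Calderón–Zygmund operator*. This means that $T$ is bounded on $L_2$, that $Tu(x)=\int k(x,y)u(y)\,dy$ off the support of $u$, and that for some $0<\eta\le1$
$$|k(x,y)|\le \frac{C}{|x-y|^{d}},\qquad |k(x,y)-k(x',y)|+|k(y,x)-k(y,x')|\le \frac{C|x-x'|^\eta}{|x-y|^{d+\eta}} \tag{1}$$
whenever $|x-x'|\le|x-y|/2$. As in [10], we call $T$ *nondegenerate* if there is $c>0$ such that for every $y$ and $r>0$ some $x$ satisfies
$$|x-y|\ge r,\qquad |k(x,y)|\ge c\,r^{-d}. \tag{2}$$
Each Riesz transform and the Beurling transform are examples.

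Much is known about the sequence $s_m([f,T])$ as a whole. For the classical operators, the commutator is bounded exactly when $f\in BMO$ (Coifman, Rochberg, and Weiss [6]), and compact exactly when $f\in VMO$ (Uchiyama [21]). Janson and Wolff [14] characterized its membership in Schatten classes. Rochberg and Semmes [20] treated Schatten–Lorentz classes by means of Lorentz norms of the rearranged oscillations
$$\omega_m(f):=\inf\big\{t>0:\ \#\{Q\in\mathcal D:\operatorname{osc}(f,3Q)>t\}<m\big\}.$$
The critical decay $m^{-1/d}$ corresponds to $\nabla f\in L_d$, see [7, 8, 16]. Recently, Hytönen [11] proved that the upper and lower limits of $m^{1/d}s_m([f,T])$ are comparable for general nondegenerate operators, and Hytönen and Quan [12] obtained Schatten–Lorentz estimates with matrix weights.

These results compare norms or limits of sequences. They do not distinguish, for instance, between the rates $(\log m)^{-a}$, or between the rates $m^{-1/d}(\log m)^a$, for different $a>0$. To our knowledge, the size of the individual singular values has not been determined before.

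We show that the two problems have the same solution. Set
$$K_m(f):=\inf\big\{\|f-g\|_{BMO}+m^{-1/d}\|\nabla g\|_{L_d}:\ g\in W^1_{1,\rm loc}\big\}.$$
Our main result is that for $d\ge2$, $f\in VMO$, and nondegenerate $T$,
$$\sigma_m(f)_{BMO}\asymp s_m([f,T])\asymp\omega_m(f)\asymp K_m(f),\qquad m\ge1 . \tag{3}$$
Here and below, the constants in $\lesssim$ and $\asymp$ do not depend on $f$ or $m$. The last three quantities in (3) are comparable for all $f\in BMO$. If the kernel has two derivatives in $x$ with the natural bound, then (3) also holds for the approximation numbers on $L_p(w)$, where $1<p<\infty$ and $w\in A_p$.

Section 2 contains the estimates for Haar approximation and the construction of near-best polynomials. Section 3 deals with commutators and the consequences of (3). The first equivalence in (3) is false for $d=1$. In every dimension $d\ge 1$, we prove a similar relation between $\sigma_m(f)_{dBMO}$ and dyadic paraproducts, with a constant factor in the index.

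Several tools come from earlier work. The Whitney decomposition of the kernel and the use of traces for lower bounds follow [20]. Counting estimates like Lemma 2 appear in [7, 8], and Lemma 8 is a variant of the testing argument in [10]. Partitions into dyadic rings were used by Cohen, DeVore, Petrushev, and Xu [5]. The steps that lead to termwise estimates are Lemmas 3–5.

## 2 Estimates for Haar approximation

The constants in this section depend only on $d$ and on fixed auxiliary parameters. The letter $L$ denotes a sufficiently large integer constant.

**Theorem 1** *Let $d\ge2$. For all $f\in BMO$ and $m\ge1$,*
$$\sigma_m(f)_{BMO}+\operatorname{dist}_{BMO}(f,VMO)\asymp\omega_m(f)\asymp K_m(f). \tag{4}$$

The proof begins with two simple properties of $K_m$. The definition and the Poincaré inequality give
$$K_n(f)\le K_m(f)\le (n/m)^{1/d}K_n(f)\quad(m\le n),\qquad K_1(f)\asymp\|f\|_{BMO}. \tag{5}$$
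Hence a constant factor in the index is harmless. More precisely, for a nonincreasing sequence $(x_m)$,
$$x_1\lesssim\|f\|_{BMO}\ \text{ and }\ x_{Lm}\lesssim K_m(f)\ \ (m\ge1)\quad\Longrightarrow\quad x_m\lesssim K_m(f)\ \ (m\ge1). \tag{6}$$

Let $M$ be the Hardy–Littlewood maximal operator over cubes, and let $M_qu:=(M|u|^q)^{1/q}$.

**Lemma 2** *Fix $\kappa\ge1$, $1\le q<d$, and $0\le\alpha<d$. For $0\le F\in L_d$ and $Q\in\mathcal D$ put*
$$\gamma_Q:=\ell(Q)\,\langle F^q\rangle_{\kappa Q}^{1/q}. \tag{7}$$
*Then, for all $t>0$,*
$$\#\{Q:\gamma_Q>t\}\lesssim t^{-d}\|F\|_{L_d}^d,\qquad \sum_{\gamma_Q>1}\gamma_Q^\alpha\lesssim\|F\|_{L_d}^d .$$

**Proof.** If $x\in Q$ and $\gamma_Q>t$, then $\ell(Q)^{-1}<M_qF(x)/t$. Summing a geometric series and using the maximal theorem, we get
$$\#\{Q:\gamma_Q>t\}=\int\sum_{\gamma_Q>t}\ell(Q)^{-d}\chi_Q\lesssim t^{-d}\int (M_qF)^d\lesssim t^{-d}\|F\|_{L_d}^d .$$
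The second estimate follows by summing over the ranges $2^i<\gamma_Q\le2^{i+1}$, $i\ge0$. $\square$

Take $F=|\nabla g|$, $q=1$, and $\kappa=3$. The Poincaré inequality gives $\operatorname{osc}(f,3Q)\le\|f-g\|_{BMO}+C\gamma_Q$, so Lemma 2 implies
$$\omega_m(f)\lesssim K_m(f). \tag{8}$$

We prove the converse in a stronger, pointwise form. For a finite family $\mathcal B\subset\mathcal D$ define
$$F_{\mathcal B}:=\max_{R\in\mathcal B}\ \ell(R)^{-1}\chi_R ,$$
with $F_\emptyset:=0$. Then
$$\|F_{\mathcal B}\|_{L_d}^d\le\#\mathcal B,\qquad \sum_{R\in\mathcal B}\ell(R)^{-1}\chi_R\le2F_{\mathcal B}. \tag{9}$$

**Lemma 3** *Let $f\in BMO$ and $t>\omega_m(f)$. There are $g\in C_c^1$ and $\mathcal B\subset\mathcal D$ such that*
$$\#\mathcal B\lesssim m,\qquad \|f-g\|_{BMO}\lesssim t,\qquad |\nabla g|\lesssim t\,F_{\mathcal B}.$$

The gradient bound does not depend on how far the exceptional oscillations exceed $t$.

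**Proof.** Fix a real orthonormal basis of compactly supported $C^1$ wavelets $\psi_{Q,e}$, where $Q\in\mathcal D$ and $1\le e<2^d$, with compactly supported $C^1$ scaling functions $\varphi_Q$. Write $(u,v):=\int uv$ and
$$\Phi_jv:=\sum_{R\in\mathcal D_j}(v,\varphi_R)\varphi_R .$$
The operator $\Phi_j$ reproduces constants and the wavelets of levels less than $j$, and annihilates the other wavelets.

Let $Q^*$ be the triple of the dyadic ancestor of $Q$ that lies $j_0$ generations above $Q$. Note that $R\subset Q$ implies $R^*\subset Q^*$. Fix $j_0$ so large that, for $Q\in\mathcal D_j$, the cube $Q^*$ contains the supports of the $\psi_{Q,e}$, and also every support of a $\varphi_R$, $R\in\mathcal D_j$, that meets $Q$. After subtracting $\langle v\rangle_{Q^*}$ from $v$, we see that
$$|\nabla\Phi_jv(x)|\lesssim2^j\operatorname{osc}(v,Q^*),\qquad x\in Q\in\mathcal D_j. \tag{10}$$

Now set
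$$\Lambda:=\{Q\in\mathcal D:\operatorname{osc}(f,Q^*)>t\},\qquad g:=\sum_{Q\in\Lambda}\sum_e(f,\psi_{Q,e})\psi_{Q,e}. \tag{11}$$
By the choice of $t$, we have $\#\Lambda<2^{dj_0}m$.

To estimate $f-g$, put
$$a_R:=|R|^{-1}\sum_e|(f-g,\psi_{R,e})|^2,\qquad S_Q:=\Big(\sum_{R\subset Q}a_R\chi_R\Big)^{1/2}.$$
Suppose that $Q\notin\Lambda$. For $R\subset Q$, the wavelet coefficients of $f$ agree with those of $(f-\langle f\rangle_{Q^*})\chi_{Q^*}$, whose $L_1$ norm is at most $t|Q^*|$. The wavelet square function is of weak type $(1,1)$. Therefore
$$|\{x\in Q:S_Q(x)>C_1t\}|\le|Q|/2 \tag{12}$$
with a suitable constant $C_1$. If $Q\in\Lambda$, then $S_Q=\sum S_R$, the sum being over the maximal dyadic cubes $R\subset Q$ that are not in $\Lambda$, since $a_R$ vanishes on $\Lambda$. These cubes are disjoint, so (12) holds for every $Q\in\mathcal D$.

As in [9, Section 5], let $E_R:=\{x\in R:S_R(x)\le C_1t\}$. Then
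$$\sum_{R\subset Q}a_R|R|\le2\int_Q\sum_{R\subset Q}a_R\chi_{E_R}\le2C_1^2t^2|Q|.$$
Indeed, if $R_0\subset Q$ is the largest cube with $x\in E_{R_0}$, the integrand at $x$ is at most $S_{R_0}(x)^2$. The wavelet characterization of $BMO$ [17, Chapter 5] now gives
$$\|f-g\|_{BMO}^2\asymp\sup_{Q\in\mathcal D}|Q|^{-1}\sum_{R\subset Q}a_R|R|\lesssim t^2 .$$

Let $\mathcal B$ consist of all dyadic $R$ such that $R\subset Q^*$ and $\ell(R)=\ell(Q)$ for some $Q\in\Lambda$. Then $\Lambda\subset\mathcal B$ and $\#\mathcal B\lesssim m$. If $F_{\mathcal B}(x)=0$, then $g$ vanishes near $x$.

Suppose that $F_{\mathcal B}(x)=2^j$. All terms in (11) of level greater than $j$ vanish near $x$, so $\nabla g(x)=\nabla\Phi_{j+1}g(x)$. Moreover, the cube $Q\in\mathcal D_{j+1}$ containing $x$ is not in $\Lambda$. By (10),
$$|\nabla g(x)|\lesssim2^j\operatorname{osc}(g,Q^*)\le2^j\big(\operatorname{osc}(f,Q^*)+\|f-g\|_{BMO}\big)\lesssim2^jt .$$
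This proves Lemma 3. $\square$

Next we approximate $g$ by a Haar polynomial. This can be done even in the uniform norm.

**Lemma 4** *Let $g\in C^1_c$ and $|\nabla g|\le F_{\mathcal B}$, where $\#\mathcal B\le N$. There is $P\in\Sigma_{LN}$ with $\|g-P\|_{L_\infty}\lesssim1$.*

**Proof.** Take $2^d$ dyadic cubes of equal size with a common vertex at the origin, and call them *roots*. Choose them so large that they cover the support of $g$, that every member of $\mathcal B$ lies in one of them, and that $|\langle g\rangle_Q|\le1$ for each root $Q$.

Call a dyadic cube a *fork* if it belongs to $\mathcal B$, or if at least two of its children contain members of $\mathcal B$. There are at most $2N$ forks. Let $\mathcal S$ consist of those roots and children of forks that are not themselves forks. Then $\#\mathcal S\lesssim N$.

If $Q\in\mathcal S$ contains no member of $\mathcal B$, put $E_Q:=Q$. Otherwise $Q$ contains a largest fork $Q'\subsetneq Q$, and all members of $\mathcal B$ inside $Q$ lie in $Q'$. In this case we put $E_Q:=Q\setminus Q'$ and call $E_Q$ a *ring*. Different rings have different inner cubes $Q'$. The sets $E_Q$, $Q\in\mathcal S$, partition the union of the roots.

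A member of $\mathcal B$ that meets $E_Q$ must contain $Q$. Hence $|\nabla g|\le\ell(Q)^{-1}$ on $E_Q$, and by continuity on its closure. The closure of a ring is a union of slabs of $\overline Q$, one or two for each coordinate direction, and slabs of different directions intersect. Since $d\ge2$, any two of its points can be joined within it by three segments. Thus
$$|g(x)-g(y)|\lesssim1,\qquad x,y\in\overline{E_Q},\quad Q\in\mathcal S. \tag{13}$$

For $Q\in\mathcal D$ let
$$\Delta_Qg:=\sum_{R\text{ child of }Q}(\langle g\rangle_R-\langle g\rangle_Q)\chi_R\in\Sigma_{2^d-1}.$$
For a ring $Q\setminus Q'$ and a dyadic cube $R$ with $Q'\subsetneq R\subset Q$, let
$$c_Q:=\langle g\rangle_{Q'}-\langle g\rangle_Q,\qquad \xi_{Q',R}:=\chi_{Q'}-\frac{|Q'|}{|R\setminus Q'|}\chi_{R\setminus Q'} .$$
Successive refinement of the partition gives the telescoping identity
$$\sum_{Q\in\mathcal S}\langle g\rangle_{E_Q}\chi_{E_Q}=\sum_{\rm roots}\langle g\rangle_Q\chi_Q+\sum_{\rm forks}\Delta_Qg+\sum_{\rm rings}c_Q\,\xi_{Q',Q}. \tag{14}$$
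By (13), the left-hand side is within a constant of $g$ in the uniform norm.

The Haar expansion of $\xi_{Q',Q}$ may be long, so we shorten it. Put $\nu_Q:=\lceil\log_2(2+|c_Q|)\rceil$. Let $R_Q$ be the smaller of two cubes: $Q$, and the ancestor of $Q'$ that lies $\nu_Q$ generations above $Q'$. Define
$$P:=\sum_{\rm forks}\Delta_Qg+\sum_{\rm rings}c_Q\,\xi_{Q',R_Q}. \tag{15}$$
The difference $c_Q(\xi_{Q',Q}-\xi_{Q',R_Q})$ vanishes outside $E_Q$, and its modulus is at most $|c_Q|/(2^{d\nu_Q}-1)\le1$. The sets $E_Q$ are disjoint, so these errors do not accumulate. Comparing (14) and (15), we obtain $\|g-P\|_{L_\infty}\lesssim1$.

It remains to count the terms. The function $\xi_{Q',R_Q}$ has mean zero, and its Haar expansion involves only cubes $R$ with $Q'\subsetneq R\subset R_Q$. Hence $P$ has at most $C(N+\sum\nu_Q)$ terms.

One face of $Q'$ lies in $\overline{E_Q}$. Integrating along segments perpendicular to this face and using (13), we find
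$$|c_Q|\le|\langle g\rangle_{Q'}-\langle g\rangle_{E_Q}|\lesssim1+\ell(Q')\langle F_{\mathcal B}\rangle_{Q'}.$$
Now (9) and Lemma 2 with $\kappa=q=\alpha=1$ give $\sum\nu_Q\lesssim N+\sum|c_Q|\lesssim N$. $\square$

The last ingredient is an inverse estimate. It rests on the fact that a Haar polynomial close to $VMO$ has only small jumps.

**Lemma 5** *For $f\in BMO$ and $P\in\Sigma_m$,*
$$\omega_{Lm}(f)\lesssim t:=\|f-P\|_{BMO}+\operatorname{dist}_{BMO}(f,VMO).$$

**Proof.** The polynomial $P$ is constant on the cubes of some $\mathcal D_j$. Suppose that its values on two such cubes with a common face differ by $a$. On all small cubes centered at the midpoint of that face, the oscillation of $P$ equals $|a|/2$, while that of a smooth function tends to zero. Hence $|a|\le2\operatorname{dist}_{BMO}(P,VMO)\le2t$.

Let $\mathcal B$ be the family of children of the cubes occurring in $P$, so that $\#\mathcal B\le2^dm$. We have shown that the variation measure $|DP|$ is at most $2t$ times surface measure on $\bigcup_{R\in\mathcal B}\partial R$.

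Fix $Q\in\mathcal D$. The boundaries of all dyadic cubes with $\ell(R)\ge\ell(Q)$ meet the interior of $3Q$ within $2d$ hyperplanes. A smaller dyadic cube whose boundary meets this interior is contained in $3Q$. By the Poincaré inequality for functions of bounded variation and (9),
$$\operatorname{osc}(P,3Q)\lesssim t\Big(1+\ell(Q)^{1-d}\sum_{R\in\mathcal B,\ R\subset3Q}\ell(R)^{d-1}\Big)\lesssim t\big(1+\ell(Q)\langle F_{\mathcal B}\rangle_{3Q}\big).$$
By Lemma 2, the last bracket exceeds $2$ for fewer than $Lm$ cubes. On all other cubes, $\operatorname{osc}(f,3Q)\lesssim t$. $\square$

We can now finish the proof of Theorem 1. Lemma 3 and (9) give
$$K_m(f)+\operatorname{dist}_{BMO}(f,VMO)\lesssim\omega_m(f).$$
Together with (8), this proves the second equivalence in (4). Lemmas 3 and 4 give $\sigma_{Lm}(f)_{BMO}\lesssim\omega_m(f)\lesssim K_m(f)$, and (6) removes the factor $L$. Finally, by (5) and Lemma 5,
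$$K_m(f)\lesssim K_{Lm}(f)\lesssim\omega_{Lm}(f)\lesssim\sigma_m(f)_{BMO}+\operatorname{dist}_{BMO}(f,VMO).$$
Theorem 1 is proved. $\square$

**Remark 1.** The proof describes a greedy method in which cubes are selected by their oscillations. For nonconstant $f\in VMO$ and $m\ge L$, form $g$ by (11) with $t=2\omega_{\lfloor m/L\rfloor}(f)$, and convert it into a Haar polynomial by (15), after scaling. For $m<L$ take $P=0$. Then $P\in\Sigma_m$ and
$$\|f-P\|_{BMO}\lesssim\sigma_m(f)_{BMO}.$$
Once the cubes are selected, only $O(m)$ wavelet coefficients of $f$ and $O(m)$ averages of $g$ are needed.

**Remark 2.** The failure of thresholding found in [18] persists for smooth functions. Let $h$ be a Haar function of $[0,1)^d$ that equals $1$ on the child at the origin. Let $0\le\theta\le1$ consist of translates of one smooth bump, one supported in the interior of each child, with $c:=\int\theta>1/2$. The coefficient of $\theta h$ at $h$ is $c$, and all its other Haar coefficients have modulus at most $1/2$.

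Choose $n$ so that $\theta=0$ on $[0,2^{-n})^d$, and put
$$f(x):=\sum_{j=1}^m(\theta h)(2^{nj}x).$$
The summands have disjoint supports and disjoint sets of nonzero Haar coefficients. Thus $\|f\|_{BMO}\le1$, while $G_mf(x)=c\sum_{j=1}^mh(2^{nj}x)$ has a jump of size $cm$. Consequently $\|f-G_mf\|_{BMO}\ge m/4-1$, although $\sigma_m(f)_{BMO}\le1$.

## 3 Applications to singular values

Let $T$ be a Calderón–Zygmund operator. We consider its commutators on a space $X$ in two situations:

- **(a)** $X=L_2$, with no further assumption on the kernel.
- **(b)** $X=L_p(w)$ with $1<p<\infty$ and $w\in A_p$, and $k$ is twice continuously differentiable in $x$ for $x\neq y$, with $|\nabla_x^2k(x,y)|\le C|x-y|^{-d-2}$.

Constants may now also depend on $T$ and $X$.

**Theorem 6** *Let $d\ge2$, and assume (a) or (b). For all $f\in BMO$ and $m\ge1$,*
$$s_m([f,T]:X\to X)\lesssim K_m(f). \tag{16}$$
*If $T$ is nondegenerate, the reverse inequality holds as well. In particular, (3) then holds for all $f\in VMO$.*

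We use the following standard facts. The dual of $X$ under the pairing $(u,v)=\int uv$ is $X'=L_{p'}(w^{1-p'})$, and its weight belongs to $A_{p'}$. We have $\|\chi_Q\|_X\|\chi_Q\|_{X'}\lesssim|Q|$. For some $\rho\in(1,2)$, the operator $M_\rho$ is bounded on both $X$ and $X'$. Finally, by [6, 2],
$$\|[f,T]\|_{X\to X}\lesssim\|f\|_{BMO}. \tag{17}$$

The next lemma treats the smooth part of the symbol. On $L_2$, estimates of this kind are known [20, 16, 11]. We give a proof that covers both (a) and (b).

**Lemma 7** *If $g\in C_c^1$ and $\|\nabla g\|_{L_d}^d\le m$, then $s_{Lm}([g,T]:X\to X)\lesssim1$.*

**Proof.** Let $u,v$ be bounded and compactly supported. Subtracting a constant from $g$ in each term, we get
$$\sum_{Q\in\mathcal D_j}\big|([g,T](u\chi_{3Q}),v\chi_Q)\big|\lesssim2^{-j}\|\nabla g\|_{L_\infty}\|u\|_{L_2}\|v\|_{L_2}.$$
Letting $j\to\infty$, we conclude that $[g,T]$ is the integral operator with the locally integrable kernel $(g(x)-g(y))k(x,y)$.

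Let $\widehat Q$ be the parent of $Q\in\mathcal D$, and put $W_Q:=3\widehat Q\setminus3Q\subset7Q$. The sets $Q\times W_Q$ partition $\{x\ne y\}$, and $|k|\lesssim|Q|^{-1}$ on $Q\times W_Q$.

Choose $1\le q<d$ with $dq/(d-q)\ge\rho'$, and define $\gamma_Q$ by (7) with $F=|\nabla g|$ and $\kappa=7$. The Sobolev–Poincaré inequality gives
$$\big\langle|g-\langle g\rangle_{7Q}|^{\rho'}\big\rangle_{7Q}^{1/\rho'}\lesssim\gamma_Q. \tag{18}$$
By Hölder's inequality, it follows that
$$I_Q:=\frac1{|Q|}\int_Q\int_{W_Q}|g(x)-g(y)|\,|u(y)|\,|v(x)|\,dy\,dx\lesssim\gamma_Q|Q|\inf_Q\,(M_\rho u\cdot M_\rho v).$$

The cubes $7R$ of one generation have bounded overlap. Another application of Hölder's inequality therefore yields
$$\sum_{R\subset Q,\ \ell(R)=2^{-j}\ell(Q)}\gamma_R|R|\lesssim2^{-j}\gamma_Q|Q|,\qquad j\ge0.$$
Hence each of the finite families $\mathcal A_i:=\{Q:2^i<\gamma_Q\le2^{i+1}\}$, $i\in\mathbb Z$, satisfies
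$$\sum_{R\in\mathcal A_i,\ R\subset Q}|R|\lesssim|Q|,\qquad Q\in\mathcal A_i.$$
Passing to maximal cubes, we see that the measures of the members of $\mathcal A_i$ contained in a set $E$ add up to at most $C|E|$. We apply this to the level sets of $M_\rho u\cdot M_\rho v$ and obtain
$$\sum_{Q\in\mathcal A_i}I_Q\lesssim2^i\int M_\rho u\cdot M_\rho v\lesssim2^i\|u\|_X\|v\|_{X'}. \tag{19}$$
Summation over $i<0$ shows that the pieces of the kernel with $\gamma_Q\le1$ define an operator of norm $O(1)$.

If $\gamma_Q>1$, divide $Q$ into $n_Q^d$ equal cubes, where $n_Q:=\lceil\gamma_Q^{2/3}\rceil$. On each of them, replace $k(\cdot,y)$, $y\in W_Q$, by its value at the center in case (a), and by its first order Taylor polynomial at the center in case (b). Call the resulting kernel $k_Q$. The kernels $(g(x)-g(y))k_Q(x,y)$ on $Q\times W_Q$ together define an operator of rank at most
$$C\sum_{\gamma_Q>1}n_Q^d\lesssim\sum_{\gamma_Q>1}\gamma_Q^{2d/3}\lesssim m,$$
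by Lemma 2. Let $A$ be the remainder, whose kernel is $(g(x)-g(y))(k-k_Q)(x,y)$ on these sets.

In case (b), we have $|k-k_Q|\lesssim\gamma_Q^{-4/3}|Q|^{-1}$. Thus (19) gives $\|A\|\lesssim\sum_{i\ge0}2^{-i/3}\lesssim1$.

In case (a), the estimates (1) give $|k-k_Q|\lesssim\gamma_Q^{-2\eta/3}|Q|^{-1}$. Since $\rho'>2$ and $2-4\eta/3<d$, we can bound the Hilbert–Schmidt norm by (18) and Lemma 2:
$$\|A\|_{HS}^2\lesssim\sum_{\gamma_Q>1}\gamma_Q^{2-4\eta/3}\lesssim m .$$
Hence $s_m(A)\lesssim1$. In both cases $[g,T]$ is within distance $O(1)$ of an operator of rank $O(m)$. $\square$

Take $t>\omega_m(f)$ and the function $g$ from Lemma 3. Then $\|\nabla g\|_{L_d}\lesssim tm^{1/d}$, so (17) and Lemma 7 give
$$s_{Lm}([f,T])\le\|[f-g,T]\|+s_{Lm}([g,T])\lesssim t .$$
In view of (8) and (6), this proves (16).

For the lower bound we need test functions for a single cube, and a way to combine many of them.

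**Lemma 8** *Let $T$ be nondegenerate. There is $\kappa\ge1$ such that for every $f\in BMO$ and every cube $Q$ one can find $u,v$ with $|u|,|v|\le\chi_{\kappa Q}$ and*
$$\operatorname{Re}\,([f,T]u,v)\gtrsim|Q|\operatorname{osc}(f,Q).$$

**Proof.** Let $y_0$ be the center of $Q$. Choose $x_0$ by (2) with $r=D\ell(Q)$, and put $k_0:=k(x_0,y_0)$. The size estimate in (1) shows that $|x_0-y_0|\lesssim r$. Let $\widetilde Q$ be the translate of $Q$ centered at $x_0$. By (1), we can fix $D$ so large that $Q$ and $\widetilde Q$ are separated and $|k-k_0|\le|k_0|/6$ on $\widetilde Q\times Q$.

Subtracting a constant, assume that $\langle f\rangle_{\widetilde Q}=0$. Put $\alpha:=\langle|f|\rangle_Q$ and $\beta:=\langle|f|\rangle_{\widetilde Q}$. For $|u|\le\chi_Q$ and $|v|\le\chi_{\widetilde Q}$ we have
$$\frac{([f,T]u,v)}{k_0|Q|^2}=\langle fv\rangle_{\widetilde Q}\langle u\rangle_Q-\langle v\rangle_{\widetilde Q}\langle fu\rangle_Q+\zeta,\qquad|\zeta|\le\frac{\alpha+\beta}6 .$$
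If $\beta\le2\alpha$, take $v=\chi_{\widetilde Q}$ and choose $u$ with $fu=|f|$ on $Q$. The right-hand side then has modulus at least $\alpha/2$.

If $\beta>2\alpha$, take $u=\chi_Q$ and choose $v$ with $fv=|f|$ on $\widetilde Q$. The modulus is now at least $\beta-\alpha-(\alpha+\beta)/6\ge\alpha/2$.

Since $\alpha\ge\operatorname{osc}(f,Q)/2$ and $|k_0|\,|Q|\gtrsim1$, it remains to multiply $v$ by a unimodular constant. $\square$

**Lemma 9** *Let $d\ge1$. Among any $n$ distinct dyadic cubes there are $Q_1,\dots,Q_N$, $N\ge n/2$, with the following property. If $Y=L_p(w)$ with $1<p<\infty$ and $w\in A_p$, and if $|u_i|\le\chi_{\kappa Q_i}$ with $\kappa\ge1$, then*
$$\Big\|\sum_ic_iu_i\Big\|_Y\le C_{Y,\kappa}\Big(\sum_i|c_i|^p\|\chi_{Q_i}\|_Y^p\Big)^{1/p}.$$

**Proof.** The given cubes form a forest under inclusion. The vertices with two or more immediate successors are fewer than the leaves. So at least $n/2$ vertices $Q_i$ have at most one immediate successor. Removing that successor from $Q_i$, if there is one, leaves pairwise disjoint sets $E_i$ with $|E_i|\ge|Q_i|/2$. For $v\in Y'$,
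$$\Big|\Big(\sum_ic_iu_i,v\Big)\Big|\lesssim\sum_i|c_i|\int_{E_i}Mv\lesssim\Big\|\sum_i|c_i|\chi_{E_i}\Big\|_Y\|v\|_{Y'},$$
and the claim follows by duality. $\square$

We return to Theorem 6, and may assume that $f$ is not constant. Then $\omega_n(f)>0$ for all $n$, by Theorem 1 and (5). Choose $n$ dyadic cubes with $\operatorname{osc}(f,3Q)>\omega_n(f)/2$, and select $Q_1,\dots,Q_N$ from them by Lemma 9. Let $u_i,v_i$ be the functions that Lemma 8 provides for $3Q_i$. By Lemma 9, the operators
$$U:\ell_p^N\to X,\quad Ue_i:=\frac{u_i}{\|\chi_{Q_i}\|_X},\qquad\qquad V:\ell_{p'}^N\to X',\quad Ve_i:=\frac{\|\chi_{Q_i}\|_X}{|Q_i|}\,v_i$$
have norm $O(1)$. The matrix $B:=V^t[f,T]U$ acts on $\ell_p^N$, and the real parts of its diagonal entries are $\gtrsim\omega_n(f)$.

Weyl's inequality for Banach spaces [15, Section 2.a] states that the eigenvalues satisfy $\sum|\lambda_j(B)|\le C\sum s_j(B)$ with an absolute constant. Using Theorem 1, we get
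$$nK_n(f)\lesssim n\,\omega_n(f)\lesssim|\operatorname{tr}B|\lesssim\sum_{j=1}^ns_j([f,T]). \tag{20}$$

Now let $n=Jm$ with an integer $J\ge1$. By (16) and (5),
$$\sum_{j=1}^ms_j([f,T])\lesssim K_n(f)\sum_{j=1}^m(n/j)^{1/d}\lesssim nJ^{1/d-1}K_n(f).$$
Each of the other terms in (20) is at most $s_m([f,T])$. Thus
$$K_n(f)\le CJ^{1/d-1}K_n(f)+Cs_m([f,T]),$$
where $C$ does not depend on $J$. Since $d\ge2$, we can fix $J$ with $CJ^{1/d-1}\le1/2$. Then
$$K_m(f)\le J^{1/d}K_n(f)\lesssim s_m([f,T]),$$
and Theorem 6 is proved. $\square$

**Corollary 10** *Let $d\ge2$, and let $T$ be a nondegenerate Calderón–Zygmund operator, acting on $L_2$.*

*(i) Let $\mathcal I$ be any proper two-sided ideal of the bounded operators on $L_2$, and let $f\in BMO$. Then $[f,T]\in\mathcal I$ if and only if the diagonal operator with entries $\omega_m(f)$ in an orthonormal basis belongs to $\mathcal I$.*

*(ii) If $\tau$ is a quasiconformal map of $\mathbb R^d$ onto itself and $f\in VMO$, then*
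$$\sigma_m(f\circ\tau)_{BMO}\asymp\sigma_m(f)_{BMO},\qquad s_m([f\circ\tau,T])\asymp s_m([f,T]),$$
*with constants that also depend on the distortion of $\tau$.*

*(iii) A positive sequence is equivalent to $(s_m([f,T]))$ for some $f\in VMO$ if and only if it is equivalent to a nonincreasing null sequence $(\varepsilon_m)$ for which $m^{1/d}\varepsilon_m$ is nondecreasing.*

**Proof.** A proper ideal consists of compact operators, and compact operators with equivalent singular values belong to the same ideals. This gives (i).

Composition with $\tau$ preserves, up to constants, both $\|\nabla g\|_{L_d}$ and the $BMO$ norm [19]. Therefore $K_m(f\circ\tau)\asymp K_m(f)$. By Theorem 1 and the definition of $K_m$, the space $VMO$ is characterized by $K_m(f)\to0$. So $f\circ\tau\in VMO$, and (ii) follows from (3).

In (iii), necessity follows from (5). For sufficiency, note that the least concave majorant of the sequence $m\varepsilon_m^d$, $m\ge0$ (with value $0$ at $m=0$), is at most $2m\varepsilon_m^d$. Denote its increments by $c_i^d$. Then $c_i$ decreases to zero, and
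$$b_m:=\Big(\frac1m\sum_{i=1}^mc_i^d\Big)^{1/d}\asymp\varepsilon_m .$$
Let $\theta\in C_c^\infty$ equal the coordinate $x_1$ on the triple of $[0,1)^d$. Let $\theta_i$ be integer translates of $\theta$ with disjoint supports, and put $f:=\sum c_i\theta_i\in VMO$. The choice $g=\sum_{i\le m}c_i\theta_i$ shows that $K_m(f)\lesssim c_{m+1}+b_m\lesssim b_m$.

For a dyadic cube $Q$ in the $i$-th translate of $[0,1)^d$, we have $\operatorname{osc}(f,3Q)=\frac34c_i\ell(Q)$. If $c_i>2t$, this exceeds $t$ for at least $(c_i/4t)^d$ cubes. With $t=b_m/8$, the total number of such cubes is at least
$$(2/b_m)^d\sum_{i\le m,\ c_i>b_m/4}c_i^d\ge2^d(1-4^{-d})\,m\ge m .$$
Hence $\omega_m(f)\ge b_m/8$, and (3) gives $s_m([f,T])\asymp\varepsilon_m$. $\square$

**Remark 3.** Theorem 6 remains true for the dyadic entropy numbers $e_m$ in place of $s_m$. The upper bound follows from (5) and Carl's inequality
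$$\max_{j\le m}j^{1/d}e_j\lesssim\max_{j\le m}j^{1/d}s_j.$$
For the lower bound, use $|\lambda_j(B)|\le\sqrt2\,e_j(B)$ in (20). Both inequalities can be found in [3].

**Remark 4.** The restriction $d\ge2$ is necessary. On the line, the commutator of the Hilbert transform with $f(x)=(1+x^2)^{-1}$ has finite rank. But $f$ has infinitely many nonzero Haar coefficients, so $\sigma_m(f)_{BMO}>0$ for all $m$.

We finish with the second space of bounded mean oscillation studied in [18], where the univariate case can be included. The matching operator is the dyadic paraproduct on $L_2$,
$$\Pi_fu:=\sum_{Q\in\mathcal D}\langle u\rangle_Q\,\Delta_Qf .$$

**Theorem 11** *Let $d\ge1$. There is an integer $L$, depending only on $d$, such that for all $f\in dBMO$ and $m\ge1$,*
$$s_{m+1}(\Pi_f)\lesssim\sigma_m(f)_{dBMO},\qquad\sigma_{Lm}(f)_{dBMO}\lesssim s_m(\Pi_f).$$

**Proof.** Put $\mu_Q:=\|\Delta_Qf\|_{L_2}^2$, so that $\|\Pi_fu\|_{L_2}^2=\sum_Q\mu_Q|\langle u\rangle_Q|^2$. The Carleson embedding theorem and the John–Nirenberg inequality give
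$$\|\Pi_f\|^2\asymp\|f\|_{dBMO}^2\asymp\sup_{Q\in\mathcal D}|Q|^{-1}\sum_{R\subset Q}\mu_R. \tag{21}$$
Since $\operatorname{rank}\Pi_P\le m$ for $P\in\Sigma_m$, the first estimate follows.

For the second, assume first that $f$ is a Haar polynomial, and let $t>0$. Proceeding from small cubes to large ones, define
$$\mu_Q':=\min\Big(\mu_Q,\ t^2|Q|-\sum_{R\subsetneq Q}\mu_R'\Big),\qquad\Lambda:=\{Q:\mu_Q'<\mu_Q\}.$$
By induction, $\mu'_Q\ge0$ and $\sum_{R\subset Q}\mu_R'\le t^2|Q|$, with equality for $Q\in\Lambda$. In particular,
$$\sum_{R\subset Q,\ R\notin\Lambda}\mu_R\le t^2|Q|,\qquad Q\in\mathcal D. \tag{22}$$

Let $g$ be a Haar polynomial with $\|\Delta_Qg\|_{L_2}^2=\mu_Q'$ for all $Q$. Then $\|\Pi_g\|\lesssim t$ and $s_j(\Pi_g)\le s_j(\Pi_f)$, and $\|\Pi_g\chi_Q\|_{L_2}^2\ge t^2|Q|$ for $Q\in\Lambda$. Select $N\ge\#\Lambda/2$ cubes $Q_i\in\Lambda$ by Lemma 9, and define $U:\ell_2^N\to L_2$ by $Ue_i:=|Q_i|^{-1/2}\chi_{Q_i}$. Since $\|U\|\lesssim1$,
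$$Nt^2\le\|\Pi_gU\|_{HS}^2=\sum_{j=1}^Ns_j(\Pi_gU)^2\le C_2\big(mt^2+Ns_m(\Pi_f)^2\big).$$
Thus $\#\Lambda\le4C_2m$ whenever $t^2>2C_2s_m(\Pi_f)^2$.

For general $f$, fix such a $t$ and apply the argument to finite sums $\sum\Delta_Qf$ over families that exhaust $\mathcal D$. The singular values of their paraproducts do not exceed those of $\Pi_f$. Along a subsequence, the characteristic functions of the sets $\Lambda$ converge pointwise on $\mathcal D$. The limit set has at most $4C_2m$ elements, and it satisfies (22) by Fatou's lemma. By (21), the polynomial $\sum_{Q\in\Lambda}\Delta_Qf$ approximates $f$ in $dBMO$ with error $O(t)$. $\square$

The factor $L$ cannot be omitted. As Chung observed [4, Example 8.3], the rank of a paraproduct can be smaller than the number of terms in its symbol. For instance, if $d=1$ and $f$ is the sum of the seven Haar functions in the first three generations of $[0,1)$, then $s_5(\Pi_f)=0<\sigma_5(f)_{dBMO}$.
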